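# Word co-occurrences of order log K are necessary and sufficient for optimal estimation in topic models with rare anchor words

Claude

*Autonomous unpublished manuscript*

**Abstract.** A topic model describes $n$ documents of $N$ words each through a $p\times K$ word-topic matrix $A$ and unobserved topic weights. Under the anchor word assumption, $A$ is identified by how often pairs of words share a document, and the standard estimators use the data only through these co-occurrences. Bing, Bunea and Wegkamp showed that one such estimator attains the minimax rate $K\sqrt{Kp/(nN)}$, up to a logarithmic factor, when the anchor words are frequent relative to the document length. They asked whether this requirement can be removed.

This work shows that no estimator of this type can remove it. We consider models with weakly correlated, pairwise separated topics, in which the anchor words of each topic have total probability at least $a$. For large $n$, the best estimator based on co-occurrences of order $m$ misses the minimax rate by a factor of exact order $\max\{1,(Na)^{-1/2}\}$, for every $2\le m\le\frac18\log K$. This factor can be as large as $\sqrt{p/N}$, and it disappears once $m$ exceeds a constant multiple of $\log K$.

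We complement the lower bound with a fast estimator that does not know $K$. It attains the minimax rate, with no logarithmic factor, from documents whose length is of order $\log K$. This length is also optimal.

**Keywords:** Topic model, anchor words, co-occurrence matrix, method of moments, minimax estimation, instrumental variables, local limit theorem

## 1 Introduction

### 1.1 Background

We observe $n$ independent documents on a dictionary of $p$ words. Document $i$ consists of $N\ge2$ independent words $x_{i1},\dots,x_{iN}$ with law $\Pi_i=AW_i$. The columns $A_1,\dots,A_K$ of $A$ are probability vectors, called topics, and $K\ge 2$. The columns $W_i$ of the $K\times n$ matrix $W$ are unknown, non-random probability vectors. Observing the word frequencies $X_i$ is equivalent to observing the words, since these can be put in random order. The loss is
$$L_1(\widehat A,A)=\min_P\|\widehat A-AP\|_1,$$
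where $P$ ranges over permutation matrices. We set it to $2K$ if $\widehat A$ does not have $K$ columns.

An anchor word of a topic has positive probability under that topic only. Since Arora, Ge and Moitra (2012), estimation under the assumption that every topic has an anchor word has relied on moments. For $m\le N$, the *co-occurrence tensor of order $m$* is
$$\widehat\Theta^{(m)}_{j_1\dots j_m}=\frac{(N-m)!}{n\,N!}\sum_{i=1}^n\ \sum_{t_1,\dots,t_m\text{ distinct}}1\{x_{it_1}=j_1,\dots,x_{it_m}=j_m\}.$$
It determines the tensors of lower order. With non-random tuning parameters, the estimators of Arora et al. (2013), Bing, Bunea and Wegkamp (2020a,b) and Ke and M. Wang (2024) are functions of $\widehat\Theta^{(2)}$. The tensor method of Anandkumar et al. (2012) uses order three.

Bing, Bunea and Wegkamp (2020a), henceforth BBW, proved a minimax lower bound of order
$$K\sqrt{\frac{|I|+K|J|}{nN}},\tag{1}$$
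where $I$ is the set of anchor words and $J$ is its complement. Their estimator TOP attains (1), up to a logarithmic factor, for weakly correlated topics. Its analysis needs every anchor word to have average frequency at least of order $\log(n\vee N\vee p)/N$. Their Remark 10 leaves open whether some procedure is optimal without this condition.

### 1.2 Outline and contributions

We answer this question. Write
$$\varepsilon_n=K\sqrt{Kp/(nN)},$$
which is the order of (1) when $|J|\ge p/2$. Let $a$ be a lower bound on the total probability of the anchor words of a topic. One anchor word of ordinary probability corresponds to $a=1/p$.

**Limits of co-occurrences.** If $Na$ is small, most documents may contain no anchor word. Proposition 1 of Section 2 shows that low-order statistics of these documents carry little information, or none, about half of the directions in which $A$ can vary. Theorem 4 of Section 5.1 turns this into a lower bound for every function of $\widehat\Theta^{(m)}$, whatever its computational cost.

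**Estimation of $A$.** A document without anchor words still reveals its main topic after about $\log K$ words. Section 3 shows how a noisy guess of that topic can be used without creating bias. Sections 4 and 5.2 give the resulting procedure, and Theorem 5 shows that it attains (1).

Over the class of Section 2.2, and for large $n$, Theorem 6 gives the following minimax risks.

| Data used | Minimax risk |
|---|---|
| $\widehat\Theta^{(m)}$, with $2\le m\le\frac18\log K$ | $\varepsilon_n\max\{1,(Na)^{-1/2}\}$ |
| $\widehat\Theta^{(m)}$, with $m\ge C_0\log K$ | $\varepsilon_n$ |
| all data, with $N\le\frac18\log K$ | $\varepsilon_n\max\{1,(Na)^{-1/2}\}$ |
| all data, with $N\ge C_0\log K$ | $\varepsilon_n$ |

The order of the moments has mostly been studied as a question of identifiability. Without anchor words, Rabani, Schulman and Swamy (2014) show that $2K-1$ words per document are needed. Nguyen and Ho (2026) give thresholds and rates for Dirichlet weights, with $K$ and $p$ fixed. In our setting order two already identifies $A$, and the loss is one of precision. Cagnetta and Christensen (2026) compare a particular spectral method with the Bayes rule in a random topic model. Moment matching in dimension of order $\log K$, and moments of order $\log K$, appear for Gaussian mixtures in Regev and Vijayaraghavan (2017) and Hopkins and Li (2018). We know of no earlier bound that separates all co-occurrence estimators from the minimax rate in anchor word models. Section 5.3.1 compares upper bounds.

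**Summary of new contributions.** We establish

(a) the exact minimax rate of estimators based on low-order co-occurrences;

(b) that order $\log K$ is necessary and sufficient for optimality, both for co-occurrences and for document length;

(c) a fast estimator that attains (1) with $K$ unknown;

(d) the exact gain from each additional order, near dense well-conditioned matrices.

The statements on co-occurrences assume $n\ge(Np)^{C_1m}$, and we have not optimized this exponent. The estimator in (c) needs far fewer documents.

### 1.3 Notation

We let $I_k$ be the set of anchor words of topic $k$, and $\mathcal I=\{I_1,\dots,I_K\}$. For $y\in\mathbb R^p$ we write $y(I_k)=\sum_{j\in I_k}y_j$. We set
$$a_k=A_k(I_k),\quad \bar w_k=\frac1n\sum_iW_{ki},\quad C=\frac1nWW^T,\quad \mu=\frac1n\sum_i\Pi_i,\quad\widehat\mu=\frac1n\sum_iX_i,$$
as well as $\Theta^{(m)}=\mathbb E\widehat\Theta^{(m)}$ and $M=n\vee N\vee p$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_4$ and $\|\cdot\|_\infty$ are entrywise. The rows of a matrix $Z$ indexed by $J$ form $Z_J$, and $[x]_b^c$ is $x$ truncated entrywise to $[b,c]$.

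Throughout, $1/p\le a\le1/2$ and $\kappa\ge16$ is fixed. The constants $C_0,C_1,C_2$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\kappa$ unless stated otherwise. For a set $\mathcal S$ of pairs $(A,W)$, we let $\mathcal R(\mathcal S)=\inf_{\widehat A}\sup_{\mathcal S}\mathbb EL_1(\widehat A,A)$. We write $\mathcal R_m(\mathcal S)$ when the infimum is restricted to possibly randomized functions of $\widehat\Theta^{(m)}$.

## 2 Preliminaries

### 2.1 An information bound for co-occurrences

We call $A$ *flat* if $|J|\ge p/2$, if $a_k=a$ for all $k$, and if the probability vectors $\beta_k=A_{Jk}/(1-a)$ have all their entries in $[1/(\kappa|J|),\kappa/|J|]$. Suppose that a document has a single, uniformly chosen topic. Given that it contains no anchor word, its law on $J^N$ is
$$P_0=\frac1K\sum_k\beta_k^{\otimes N}.$$

Let $\mathcal F_m$ be the linear span of the functions on $J^N$ that depend on at most $m$ coordinates. For $f\in\mathcal F_m$, let $F(\beta)$ be the mean of $f$ under $\beta^{\otimes N}$. With $r$ the dimension of the affine hull of $\beta_1,\dots,\beta_K$, define
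$$\lambda_m=\begin{cases}0&\text{if }\binom{r+m-1}{m-1}\le K/2,\\ (\kappa^2N)^{m-1}/K&\text{otherwise.}\end{cases}$$

**Proposition 1.** *Let $A$ be flat and $2\le m\le N$. There are orthonormal vectors $v_1,\dots,v_{\lceil K/2\rceil}\in\mathbb R^K$ such that, for every $b$, every $f\in\mathcal F_m$ and every $u=(e_j-e_{j'})/|J|$ with $j,j'\in J$,*
$$\left(\frac{d}{dt}\Big|_{t=0}\frac1K\sum_kF(\beta_k+tv_{bk}u)\right)^2\le 11\kappa\,\lambda_m\,\frac{N}{K|J|}\,\mathrm{Var}_{P_0}(f).$$

The left side divided by the variance is the information in the moment equation given by $f$ (Hansen, 1982). A document whose topic is known has Fisher information of order $N/(K|J|)$ in the same direction. Hence, up to a constant, $\lambda_m$ bounds the share that moments of order $m$ retain.

### 2.2 Main assumptions

Let $\mathcal P$ be the set of pairs $(A,W)$ that satisfy the following four assumptions.

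**Assumption 1.** $\min_ka_k\ge a$ and $\sum_{j\in J}\max_kA_{jk}\le\kappa a|J|$.

**Assumption 2.** For all $k$, $1/(\kappa K)\le\bar w_k\le\kappa/K$ and $\sum_{l\ne k}C_{kl}\le c_0\bar w_k$, where $c_0=10^{-4}/\kappa$.

**Assumption 3.** $\|A_k-A_l\|_1\ge1/\kappa$ for all $k\ne l$.

**Assumption 4.** $\mu_j\ge1/(\kappa Kp)$ for all $j$, and $\widetilde A_{jk}:=A_{jk}\bar w_k/\mu_j\le1-1/\kappa$ for all $j\in J$ and all $k$.

Assumptions 1 and 2 are weaker forms of conditions (i) and (ii) in Corollary 8 of BBW. Assumption 3 is not made by BBW, and it replaces their condition on the document length. It asks that topics differ pairwise and places no condition on the rank of $A_J$. Remark 1 shows that it cannot be dropped. Assumption 4 excludes quasi-anchor words by a fixed margin, and is used only to find $\mathcal I$.

## 3 Recovery of $A$ from an instrument at the population level

Let $G$ be the $K\times p$ matrix with $(Gy)_k=y(I_k)$. Put $D=GA=\mathrm{diag}(a_1,\dots,a_K)$ and $B=AD^{-1}$.

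**Proposition 2.** *Let $h_1,\dots,h_n\in\mathbb R^K$ be such that $H=n^{-1}\sum_iW_ih_i^T$ is invertible, and let $Z=n^{-1}\sum_i\Pi_ih_i^T$. Then*
$$B_J=Z_J(GZ)^{-1},\qquad B_{jk}=1\{j\in I_k\}\,\frac{\mu_j}{\mu(I_k)}\quad\text{for }j\in I,\tag{2}$$
*and $A$ is obtained by scaling the columns of $B$ to sum to one.*

*Proof.* We have $Z=AH$ and $GZ=DH$, which gives the first identity. The second follows from $\mu_j=A_{jk}\bar w_k$ for $j\in I_k$. ∎

The vectors $h_i$ are instrumental variables: they need to be correlated with $W_i$, but need not estimate it. Proposition 3 of BBW corresponds to taking for $h_i$ the frequencies of anchor words in document $i$. The sample version of that instrument vanishes on every document without anchor words. We will use a guess of the main topic instead. Grouping as an instrument goes back to Wald (1940), and the efficiency gain from nonlinear instruments is classical (Chamberlain, 1987).

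For any $p\times K$ matrix $Z$, we define $\widehat A(Z)$ by computing (2) with $\widehat\mu$ in place of $\mu$, taking positive parts and normalizing the columns. Whenever a step of a procedure is undefined, we output uniform columns.

## 4 Estimation of the anchor words and of the number of topics

Let $R_{jl}=\Theta^{(2)}_{jl}/(\mu_j\mu_l)$. The following rule is a simplified version of Algorithm 2 of BBW.

> **Algorithm 1.** Input: an estimate $\widehat R$ of $R$.
> 1. Set $\delta=\|\widehat R\|_\infty/(20\kappa^3)$ and $S_j=\{l:\widehat R_{jl}\ge\max_{l'}\widehat R_{jl'}-2\delta\}$ for every word $j$.
> 2. Accept $j$ if $j\in S_l$ for all $l\in S_j$.
> 3. Return the collection $\widehat{\mathcal I}$ of distinct sets $S_j$ with $j$ accepted, and their number $\widehat K$.

**Proposition 3.** *Under Assumptions 1, 2 and 4, if $\|\widehat R-R\|_\infty\le K/(80\kappa^3)$, then $\widehat{\mathcal I}=\mathcal I$ and $\widehat K=K$.*

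## 5 Estimation of the word-topic matrix

### 5.1 Minimax lower bounds

Let $\mathcal W$ be the set of matrices $W$ whose columns are canonical basis vectors and that satisfy $1/(2K)\le\bar w_k\le2/K$ for all $k$. For a flat matrix $A^0$, consider the shrinking neighborhood
$$\mathcal N(A^0)=\big\{(A,W):\ W\in\mathcal W,\ A_I=A^0_I,\ |A_{jk}-A^0_{jk}|\le n^{-1/4}A^0_{jk}\text{ for all }j,k\big\}.$$

**Theorem 4.** *Let $A^0$ be flat, and compute $\lambda_m$ from $A^0$. If $2\le m\le N$ and $n\ge(6\kappa Np)^{8m}$, then*
$$\mathcal R_m(\mathcal N(A^0))\gtrsim\frac{\varepsilon_n}{\sqrt{\min\{1,Na+\lambda_m\}}}.$$
*If $n\ge(6\kappa Np)^{16}$, the same bound holds for $\mathcal R(\mathcal N(A^0))$, with $\lambda_N$ in place of $\lambda_m$.*

The bound applies to estimators that know $K$, $\mathcal I$ and $A^0$. In the next example, the topics are combinations of a few binary attributes.

**Example 1.** Let $200\le K\le p/2$, and give each topic one anchor word of probability $a$. Put $q=|J|=p-K$ and $r_0=\lceil16\log K\rceil$, so that $q\ge2r_0$.

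Two random sign vectors of length $r_0$ differ in fewer than $r_0/4$ places with probability at most $e^{-r_0/8}\le K^{-2}$. Hence there are $c_1,\dots,c_K\in\{\pm1\}^{r_0}$ that differ pairwise in at least $r_0/4$ places. Split $J$ into $2r_0$ blocks $(s,\pm)$ of size $\lfloor q/(2r_0)\rfloor$ and a remainder. Set
$$\beta_k(j)=\frac{1\pm c_{ks}/2}{q}\ \text{ on block }(s,\pm),\qquad\beta_k(j)=\frac1q\ \text{ on the remainder.}$$

The resulting $A^0$ is flat, with $\|A^0_k-A^0_l\|_1\ge1/8$ for $k\neq l$. Let $n\ge32^4$. Then every pair in $\mathcal N(A^0)$ has separation at least $1/16$, a diagonal $C$, and $\sum_{j\in J}\max_kA_{jk}\le2$. It also has $\mu_j\ge1/(2Kp)$ for all $j$, and $\widetilde A_{jk}\le8/K$ for $j\in J$. Thus $\mathcal N(A^0)\subset\mathcal P$.

Finally, $r\le r_0\le17\log K$ and $r_0+1\le K/2$. For $1\le u\le\frac18\log K$,
$$\binom{r_0+u}{u}\le\Big(e+\frac{er_0}u\Big)^u\le(137e)^{(\log K)/8}\le K^{3/4}\le K/2.$$
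Therefore $\lambda_m=0$ for all $m\le\max\{2,\frac18\log K\}$.

**Remark 1** (Assumption 3 is needed). If all $\beta_k$ are uniform, then $r=0$ and $\lambda_N=0$ for every $N$. Thus, under conditions (i) and (ii) of BBW alone, no estimator attains (1) when $Na\to0$.

**Remark 2** (Parameter orthogonality). Every $W\in\mathcal W$ has a diagonal $C$. By Proposition 1 of BBW, $A$ and $W$ are then orthogonal in the sense of Cox and Reid (1987). If $W$ is known, the word frequencies within topics have risk at most $\sqrt2\,\varepsilon_n$. Nevertheless, in Example 1 with $a=1/p$ and $N\le\frac18\log K$, not knowing $W$ costs a factor of order $\sqrt{p/N}$.

**Remark 3** (The size of $n$). Proposition 1 does not by itself imply Theorem 4, because an integer table can encode much more than its moment equations. For instance, if no two documents share $m-1$ words, then $\widehat\Theta^{(m)}$ determines the documents up to their order. Appendix B excludes such effects for $n$ polynomial in $(Np)^m$.

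### 5.2 An estimation procedure for $A$

Let $Q=(Q_1,\dots,Q_K)$ be rough estimates of the topics. For a frequency vector $y$, define
$$\Delta_{kl}(y)=\Big\langle y-\frac{Q_k+Q_l}2,\ [\kappa p(Q_k-Q_l)]_{-1}^1\Big\rangle,\qquad h^Q_k(y)=\Big[8\kappa\min_{l\ne k}\Delta_{kl}(y)\Big]_0^1.$$
This is a smoothed Scheffé tournament (Devroye and Lugosi, 2001). Since $\Delta_{kl}=-\Delta_{lk}$, at most one coordinate of $h^Q(y)$ is nonzero.

> **Algorithm 2.**
> 1. Take four disjoint blocks of $N_0=\lfloor N/4\rfloor$ words from each document, with frequency vectors $X_i^1,\dots,X_i^4$.
> 2. Apply Algorithm 1 to $\widehat R_{jl}=n^{-1}\sum_iX^1_{ji}X^2_{li}/(\widehat\mu_j\widehat\mu_l)$, and use $\widehat{\mathcal I}$ in place of $\mathcal I$ below.
> 3. Set $\widehat Q_k=\sum_iX_i^1(I_k)X_i^2\big/\sum_iX^1_i(I_k)$.
> 4. Set $h_i=h^{\widehat Q}(X_i^3)$ and $Z=n^{-1}\sum_iX_i^4h_i^T$. Return $\widehat A(Z)$.

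The procedure uses $\kappa$, but neither $K$ nor $a$. Each tournament is resolved by $O(K)$ comparisons, so the total cost is $O(nN^2+nNK+p^2+pK^2)$ operations.

### 5.3 Upper bounds and the optimal order

**Theorem 5.** *Let $(A,W)\in\mathcal P$, and suppose that*
$$N\ge C_0\log K,\qquad n\ge C_2K(1+p/N)^2\log^2M.$$
*Then Algorithm 2 has $\widehat K=K$ and $\widehat{\mathcal I}=\mathcal I$ with probability $1-O(M^{-2})$, and*
$$\mathbb EL_1(\widehat A,A)\lesssim K\sqrt{\frac{|I|+K|J|}{nN}}.$$

**Theorem 6** (The optimal order). *Let $200\le K\le p/2$.*

*(a) If $2\le m\le N$, $m\le\max\{2,\frac18\log K\}$ and $n\ge(Np)^{C_1m}$, then*
$$\mathcal R_m(\mathcal P)\asymp\varepsilon_n\max\{1,(Na)^{-1/2}\}.$$

*(b) If $C_0\log K\le m\le N$ and $n\ge(Np)^{C_1m}$, then $\mathcal R_m(\mathcal P)\asymp\varepsilon_n$.*

*(c) Let $n\ge(Np)^{2C_1}$. Then $\mathcal R(\mathcal P)\asymp\varepsilon_n\max\{1,(Na)^{-1/2}\}$ if $N\le\frac18\log K$, and $\mathcal R(\mathcal P)\asymp\varepsilon_n$ if $N\ge C_0\log K$.*

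*All upper bounds are attained without knowledge of $K$.*

In the worst case, therefore, raising the order from $2$ to $\frac18\log K$ gains nothing. The loss is not caused by low rank alone, as the next result shows.

**Theorem 7.** *Let $A^0$ be flat, and suppose that the $K$th singular value of $A^0_J$ is at least $1/(\kappa\sqrt p)$. If $2\le m\le N$ and $n\ge(Np)^{C_1m}$, then, with constants that depend on $\kappa$ and $m$,*
$$\mathcal R_m(\mathcal N(A^0))\asymp\frac{\varepsilon_n}{\sqrt{\min\{1,\ Na+N^{m-1}/K\}}}.$$

An example is $\beta_k(j)=\{1+\frac12\cos(\pi k(j-\frac12)/q)\}/q$, for $1\le j\le q=|J|$ and $K<q$. For such matrices, each additional order multiplies the information in documents without anchor words by $N$, until it saturates.

#### 5.3.1 Comparison with the rates of existing estimators

The optimality results of BBW and of Bing, Bunea and Wegkamp (2020b) require $N\mu_j$ to be at least logarithmic for the anchor words used. This forces $N\gtrsim K$ in every model, and $N\gtrsim Kp$ in Example 1 with $a=1/p$. Theorem 5 needs only $N\gtrsim\log K$.

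Ke and J. Wang (2024) treat short documents, with $K$ fixed and $N\ge\log^3n$. Their rate is $\sigma^{-1}\sqrt{p\log n/(nN)}$, where $\sigma$ is the smallest eigenvalue of $A^T\mathrm{diag}(A\mathbf 1)^{-1}A$. In Example 1 we have $\sigma=a$, so their result is consistent with Theorem 4. The rate in Theorem 5 does not involve $\sigma$, although their conditions on $W$ are more general than Assumption 2. Fan, Ke and Shi (2026) extend the analysis of that spectral method to growing $K$, when $p=O(N)$.

## References

Anandkumar, A., Foster, D., Hsu, D., Kakade, S. and Liu, Y.-K. (2012). A spectral algorithm for latent Dirichlet allocation. *NeurIPS*.

Arora, S., Ge, R. and Moitra, A. (2012). Learning topic models: going beyond SVD. *FOCS*.

Arora, S., Ge, R., Halpern, Y., Mimno, D., Moitra, A., Sontag, D., Wu, Y. and Zhu, M. (2013). A practical algorithm for topic modeling with provable guarantees. *ICML*.

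Barvinok, A. and Hartigan, J. (2010). Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.*

Bing, X., Bunea, F. and Wegkamp, M. (2020a). A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. *Bernoulli*. Numbering follows arXiv:1805.06837.

Bing, X., Bunea, F. and Wegkamp, M. (2020b). Optimal estimation of sparse topic models. *JMLR*.

Cagnetta, F. and Christensen, C. (2026). In-context learning before specialisation: theory of learning in a solvable topic model. arXiv:2610.21901.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics*.

Cox, D. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference. *JRSS B*.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

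Fan, J., Ke, Z. T. and Shi, Z. (2026). Optimal demixing of nonparametric densities. arXiv:2603.27457.

Hansen, L. (1982). Large sample properties of generalized method of moments estimators. *Econometrica*.

Hopkins, S. and Li, J. (2018). Mixture models, robustness, and sum of squares proofs. *STOC*.

Ke, Z. T. and Wang, J. (2024). Entry-wise eigenvector analysis and improved rates for topic modeling on short documents. arXiv:2405.17806.

Ke, Z. T. and Wang, M. (2024). Using SVD for topic modeling. *JASA*.

Kuperberg, G., Lovett, S. and Peled, R. (2017). Probabilistic existence of regular combinatorial structures. *GAFA*.

Nguyen, V. and Ho, N. (2026). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

Rabani, Y., Schulman, L. and Swamy, C. (2014). Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*.

Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. *FOCS*.

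Wald, A. (1940). The fitting of straight lines if both variables are subject to error. *Ann. Math. Statist.*

# Supplement

## A Proof of Proposition 1

We may assume that $f$ has mean zero under $P_0$. Let $\partial F$ be the derivative of $F$ in direction $u$. We must bound the square of $K^{-1}\sum_kv_{bk}\,\partial F(\beta_k)$.

Suppose first that $\binom{r+m-1}{m-1}\le K/2$. On the vectors that sum to one, $F$ is a polynomial of degree at most $m$, so $\partial F$ has degree at most $m-1$. The $\beta_k$ lie in an affine space of dimension $r$. Hence, as $f$ and $u$ vary, the vectors $(\partial F(\beta_k))_{k\le K}$ stay in a subspace of dimension at most $\binom{r+m-1}{m-1}$. We choose the $v_b$ orthogonal to it.

In the other case, we take the canonical vectors $v_b=e_b$. Fix a topic $l$, and let $\mathbb E_l$ be the expectation under $\beta_l^{\otimes N}$. Under $\beta_l$, the functions $w=u/\beta_l$ and $z=\beta_b/\beta_l-1$ are centered, with second moments at most $2\kappa/|J|$ and $\kappa^2$. We have
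$$\partial F(\beta_b)=\mathbb E_l\Big[f\sum_tw(x_t)\prod_{t'\ne t}(1+z(x_{t'}))\Big]=\sum_{S\ne\emptyset}\mathbb E_l[fg_S],\qquad g_S=\sum_{t\in S}w(x_t)\prod_{t'\in S\setminus t}z(x_{t'}).$$
The $g_S$ are mutually orthogonal, and they are orthogonal to $f$ when $|S|>m$. The Cauchy–Schwarz inequality gives
$$\partial F(\beta_b)^2\le\mathbb E_lf^2\cdot\frac{2\kappa}{|J|}\sum_{s=1}^m\binom Nss^2\kappa^{2(s-1)}\le\mathbb E_lf^2\cdot\frac{11\kappa N}{|J|}(\kappa^2N)^{m-1},$$
where we used $\sum_{s\ge1}s/(s-1)!=2e$. We average over $l$ and divide by $K^2$. ∎

## B A local limit theorem for co-occurrences

Let $P_0$ be as in Section 2.1, and put $\Lambda=(6\kappa Np)^m$. Since $p\ge4$, we have $\Lambda\ge768^2$. Fix a word $o\in J$. Let $\phi(x)\in\{0,1\}^d$ list the indicators $1\{x_S=y\}$, for $1\le|S|\le m$ and $y\in(J\setminus\{o\})^S$. Then $d\le(Np)^m\le\Lambda$, and these indicators together with the constants span $\mathcal F_m$.

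The argument combines two known devices: local decoding to control a characteristic function, as in Kuperberg, Lovett and Peled (2017), and exponential tilting, as in Barvinok and Hartigan (2010).

**Lemma 8.** *Let $|\cdot|_*$ be either the absolute value or the distance to $2\pi\mathbb Z$. Let $f=\omega^T\phi-c$, with $\omega\in\mathbb R^d$ and $c\in\mathbb R$. Then $|\cdot|_*$ of every value of $f$, and of every coordinate of $\omega$, is at most $\Lambda(\mathbb E_{P_0}|f|_*^2)^{1/2}$.*

*Proof.* Fix $y\in J^N$ and let $x\sim P_0$. Let $x^U$ agree with $y$ on $U$ and with $x$ elsewhere. Möbius inversion gives
$$f(y)=\sum_{|S|\le m}\ \sum_{U\subseteq S}(-1)^{|S\setminus U|}f(x^U),$$
because the inner sum vanishes when $|S|>m$. There are at most $(3N)^m$ terms, and the law of each $x^U$ is bounded by $(\kappa p)^mP_0$. By the triangle inequality,
$$|f(y)|_*\le(3N)^m(\kappa p)^{m/2}(\mathbb E_{P_0}|f|_*^2)^{1/2}.$$
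Each coordinate of $\omega$ is a signed sum of at most $2^m$ values of $f$. Indeed, it is the inner sum above for $x=(o,\dots,o)$. ∎

**Lemma 9.** *Let $n\ge\Lambda^8/4$ and $\eta=\Lambda^{-2}$. Let $P_1,P_2$ be laws on $J^N$ with $e^{-\eta}P_0\le P_i\le e^\eta P_0$, and suppose that*
$$(\mathbb E_{P_1}f-\mathbb E_{P_2}f)^2\le\frac{\mathrm{Var}_{P_0}(f)}{4n}\quad\text{for all }f\in\mathcal F_m.$$
*Then the laws of $T=\sum_{i=1}^n\phi(x_i)$ under $P_1^{\otimes n}$ and $P_2^{\otimes n}$ are within $1/3$ in total variation.*

*Proof.* Let $\Sigma$ be the covariance matrix of $\phi$ under $P_0$. Lemma 8 gives $\omega^T\Sigma\omega\ge\|\omega\|_\infty^2/\Lambda^2$. Let $g$ be the $N(0,n\Sigma)$ density. Since $\Sigma_{jj}\le1/4$, Hadamard's inequality gives $g(0)\ge(2n)^{-d/2}$.

*Step 1. Every law $P\ge e^{-3\eta}P_0$ satisfies $\max_tP^{\otimes n}(T=t)\le(1+5/\Lambda)g(0)$.*

Let $\chi(\omega)=\mathbb E_Pe^{i\omega^T\phi}$ for $\omega\in[-\pi,\pi]^d$. Let $\zeta=\omega^T(\phi(x)-\phi(x'))$, with $x,x'$ independent draws from $P_0$. Then
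$$1-|\chi(\omega)|^2\ge e^{-6\eta}\,\mathbb E(1-\cos\zeta).$$

If $\|\omega\|_\infty\le\Lambda^{-2}$, then $\zeta^2\le\eta$ and $1-\cos\zeta\ge e^{-\eta}\zeta^2/2$. Hence $|\chi(\omega)|^n\le\exp(-\frac n2e^{-7\eta}\omega^T\Sigma\omega)$.

Otherwise, we use $1-\cos\zeta\ge\mathrm{dist}(\zeta,2\pi\mathbb Z)^2/5$ and apply Lemma 8 conditionally on $x'$. This gives $\mathbb E(1-\cos\zeta)\ge\Lambda^{-6}/5$, so that
$$|\chi(\omega)|^n\le\exp(-n\Lambda^{-6}/11)\le(2n)^{-\Lambda}\le g(0)/\Lambda.$$

Fourier inversion now gives
$$P^{\otimes n}(T=t)\le(2\pi)^{-d}\int|\chi|^n\le(e^{7\eta d/2}+1/\Lambda)\,g(0),$$
which proves the claim.

*Step 2. Tilting.* Let $b_i=n\mathbb E_{P_i}\phi$ and $g_i(t)=g(t-b_i)$. Fix $t\in\mathbb Z^d$ such that
$$\xi(t):=(t-b_1)^T(n\Sigma)^{-1}(t-b_1)\le200\Lambda.$$
Put $\omega=(n\Sigma)^{-1}(t-b_1)$ and $f=\omega^T(\phi-\mathbb E_{P_1}\phi)$. Then $\mathrm{Var}_{P_0}(f)=\xi/n$, and Lemma 8 gives $|f|\le2\Lambda\sqrt{\xi/n}\le\eta$. Therefore $\gamma=\log\mathbb E_{P_1}e^f$ lies in $[0,\eta]$, and
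$$\gamma\le\tfrac12e^\eta\,\mathbb E_{P_1}f^2\le\tfrac12e^{2\eta}\xi/n.$$
The law $P=e^{f-\gamma}P_1$ meets the condition of Step 1. It follows that
$$P_1^{\otimes n}(T=t)=e^{n\gamma-\xi}P^{\otimes n}(T=t)\le e^{300/\Lambda}(1+5/\Lambda)\,g_1(t)\le1.001\,g_1(t).$$
Moreover $\mathbb E\xi(T)\le e^\eta d$ under $P_1^{\otimes n}$, so that $\xi(T)>200\Lambda$ has probability at most $0.006$. The same statements hold for $P_2$.

*Step 3. Summation.* By Poisson summation, for every $b\in\mathbb R^d$,
$$\Big|\sum_{t\in\mathbb Z^d}g(t-b)-1\Big|\le\sum_{k\in\mathbb Z^d\setminus0}e^{-2\pi^2nk^T\Sigma k}\le\sum_{s\ge1}(2s+1)^\Lambda e^{-ns^2/\Lambda^2}\le0.001.$$
Together with Step 2 and the identity $|x|=2x_+-x$, this yields
$$\sum_t|P_i^{\otimes n}(T=t)-g_i(t)|\le0.016.$$
By hypothesis, $(b_1-b_2)^T(n\Sigma)^{-1}(b_1-b_2)\le1/4$. Hence $\sqrt{g_1(t)g_2(t)}\ge e^{-1/32}g(t-\frac{b_1+b_2}2)$, and the Cauchy–Schwarz inequality gives
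$$\tfrac12\sum_t|g_1(t)-g_2(t)|\le\big(1.001^2-e^{-1/16}\,0.999^2\big)^{1/2}\le0.26.$$
The total variation distance is at most $0.26+0.016<1/3$. ∎

## C Proof of Proposition 3

We have $R=\widetilde A\widetilde C\widetilde A^T$, where $\widetilde C_{kl}=C_{kl}/(\bar w_k\bar w_l)$ and the rows of $\widetilde A$ are probability vectors. Since $\sum_lC_{kl}=\bar w_k$, Assumption 2 gives
$$(1-c_0)/\bar w_k\le\widetilde C_{kk}\le1/\bar w_k,\qquad\widetilde C_{kl}\le c_0/\bar w_k\quad(l\ne k).$$
Hence $K/2\le\|R\|_\infty\le\kappa K$, and so $\|\widehat R-R\|_\infty\le\delta\le K/(10\kappa^2)$.

Let $j\in I_k$. Then $R_{jl}=\widetilde C_{kk}$ for $l\in I_k$. For $l\notin I_k$, Assumption 4 gives
$$\widetilde C_{kk}-R_{jl}\ge(1-\widetilde A_{lk})(1-2c_0)/\bar w_k\ge K/(2\kappa^2)>4\delta.$$
Thus $S_j=I_k$ for every $j\in I_k$, and these words are accepted.

Let $j\in J$. The entry $R_{jl}$ is linear in row $l$ of $\widetilde A$, so it is maximized at an anchor word $l$. Then $l\in S_j$ and $j\notin S_l$, so $j$ is rejected. ∎

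## D Proofs of Section 5

### D.1 Proof of Theorem 4

Put $q=|J|$ and $q'=\lfloor q/2\rfloor$, and define
$$\alpha=\min\{1,Na+\lambda_m\},\qquad\tau^2=\frac{Kq}{1600\,\kappa nN\alpha}.$$
For the second claim of the theorem, we take $m=N$ and $\Lambda=(6\kappa Np)^2$. In both cases $n\ge\Lambda^8$.

*Step 1. The prior.* Choose $q'$ disjoint pairs $(j_s,j_s')$ in $J$, and let $u_s=(e_{j_s}-e_{j'_s})/q$. With $v_b$ from Proposition 1 and independent uniform signs $\sigma_{sb}$, set
$$\theta_{sk}=\tau\sum_b\sigma_{sb}v_{bk},\qquad\beta_k^\theta=\beta_k+\sum_s\theta_{sk}u_s.$$
Let $A^\theta$ have the anchor rows of $A^0$, and $A^\theta_{Jk}=(1-a)\beta_k^\theta$. Then $|\beta_k^\theta/\beta_k-1|\le\upsilon:=\kappa\tau\sqrt K$. Since $\alpha\ge1/p$,
$$(N\upsilon)^2\le\kappa Np^4/n\le\Lambda^2/n\le n^{-3/4}\le\Lambda^{-6}.\tag{3}$$
In particular, $(A^\theta,W)\in\mathcal N(A^0)$ for all $W\in\mathcal W$. We draw the topics of the documents independently and uniformly, conditionally on $W\in\mathcal W$.

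*Step 2. An enlarged observation $O$.* If $\alpha\ge1/2$, let $O$ consist of all documents and their topics. If $\alpha<1/2$, let $O$ contain the documents that have an anchor word, with their indices and topics. For the other documents, $O$ contains only $T=\sum_i\phi(x_i)$ when we prove the first claim. It contains their words, without their topics, when we prove the second. Every estimator under consideration is a possibly randomized function of $O$.

We claim that, if $\theta$ and $\theta'$ differ in one sign $\sigma_{sb}$, then the two laws of $O$ are within $1/2$ in total variation. Without the conditioning, $W\notin\mathcal W$ has probability at most $2Ke^{-n/(8K)}\le0.01$. We may therefore drop the conditioning, at a cost of $0.02$.

Consider first the documents whose topics are revealed. The topics, and the positions and identities of the anchor words, have a joint law that is free of $\theta$. The topics are independent of these positions, because $a_k=a$ for all $k$. The expected number of non-anchor words in these documents is at most $2nN\alpha$. Averaged over its topic, each such word contributes a Kullback–Leibler divergence of at most
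$$\frac1K\sum_k\chi^2(\beta_k^{\theta'},\beta_k^\theta)\le\frac1K\sum_k4\tau^2v_{bk}^2\cdot\frac2{q^2}\cdot2\kappa q=\frac{16\kappa\tau^2}{Kq}.$$
The total is at most $1/50$. By Pinsker's inequality, this part of $O$ contributes at most $0.1$. This proves the claim when $\alpha\ge1/2$.

Now let $\alpha<1/2$, so that $Na<1/2$ and $\lambda_m\le\alpha$. Given the first part of $O$, the other $n'$ documents are independent with law $P_\theta=K^{-1}\sum_k(\beta_k^\theta)^{\otimes N}$. We have $n'\ge n/4$, except with probability $e^{-n/8}\le0.01$. By (3), $e^{-\eta}P_0\le P_\theta\le e^\eta P_0$ with $\eta=\Lambda^{-2}$.

Expanding the products shows that $P_\theta$ is the sum of $P_0$, a term linear in $\theta$, and a remainder bounded by $(N\upsilon)^2P_0$. Proposition 1 and (3) then give, for all $f\in\mathcal F_m$,
$$|\mathbb E_{P_{\theta'}}f-\mathbb E_{P_\theta}f|\le\Big(2\tau\sqrt{\frac{11\kappa N\lambda_m}{Kq}}+2(N\upsilon)^2\Big)\sqrt{\mathrm{Var}_{P_0}(f)}\le\sqrt{\frac{\mathrm{Var}_{P_0}(f)}{16n}}.\tag{4}$$

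For the first claim of the theorem, Lemma 9 bounds the distance between the conditional laws of $T$ by $1/3$. For the second, (4) holds for every function $f$. Hence $\chi^2(P_{\theta'},P_\theta)\le1/(8n)$, and the product laws are within $1/4$. In both cases the total is at most $0.02+0.1+0.01+1/3<1/2$.

*Step 3. From testing to the loss.* Let $\widetilde\theta$, with signs $\widetilde\sigma_{sb}$, be an independent draw from the posterior given $O$. Each $\widetilde\sigma_{sb}$ is a randomized test for $\sigma_{sb}$. By Step 2, it errs with probability at least $1/4$. Also $\mathbb E\theta_{sk}^4\le3\tau^4$, and $\widetilde\theta$ has the law of $\theta$. Therefore
$$\mathbb E\|\theta-\widetilde\theta\|_2^2\ge\tau^2q'K/2,\qquad\mathbb E\|\theta-\widetilde\theta\|_4^4\le48\tau^4q'K.$$
Hölder's inequality gives
$$\mathbb E\|\theta-\widetilde\theta\|_1\ge\frac{(\tau^2q'K/2)^{3/2}}{(48\tau^4q'K)^{1/2}}\ge\frac{\tau q'K}{20}.$$

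A non-trivial permutation of the columns costs at least $2a$ on the anchor rows, whereas $\|A^\theta-A^{\widetilde\theta}\|_1\le2K\upsilon\le a$. Hence
$$L_1(A^\theta,A^{\widetilde\theta})=\|A^\theta-A^{\widetilde\theta}\|_1\ge\|\theta-\widetilde\theta\|_1/q.$$
The pairs $(\theta,O)$ and $(\widetilde\theta,O)$ have the same law. By the triangle inequality and $q'\ge q/3$,
$$\mathbb EL_1(\widehat A,A^\theta)\ge\tfrac12\,\mathbb EL_1(A^\theta,A^{\widetilde\theta})\ge\frac{\tau K}{120}\gtrsim\frac{\varepsilon_n}{\sqrt\alpha}.\qquad∎$$

### D.2 Two lemmas for the upper bounds

Define
$$\Gamma Z=Z_J-B_JGZ,\qquad H(Z)=D^{-1}GZ,\qquad\mathrm{dom}(H)=\min_k\Big(H_{kk}-\sum_{l\ne k}|H_{kl}|\Big).$$
Note that $\Gamma A=0$.

**Lemma 10.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $\mathrm{dom}(H(Z))\ge1/(4\kappa K)$, then*
$$\|\widehat A(Z)-A\|_1\le8\kappa K\|\Gamma Z\|_1+4\kappa K\|\widehat\mu_I-\mu_I\|_1.$$
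*Moreover, $\mathbb E\|\widehat\mu_I-\mu_I\|_1\le\sqrt{|I|/(nN)}$.*

*(b) Let $Z=n^{-1}\sum_iY_ih_i^T$, where $Y_i$ is the frequency vector of $N'$ words of document $i$ and $(h_i)_{i\le n}$ is independent of $(Y_i)_{i\le n}$. With $\bar h=\max_i\mathbb E\|h_i\|_2^2$,*
$$\mathbb E\|\Gamma Z\|_1\le\sqrt{\frac{2\kappa K|J|\,\bar h}{nN'}}.$$
*The same bound holds for the symmetrization of $Z$, that is, its average over all orderings of the words within the documents.*

*Proof.* (a) Write $H=H(Z)$. Considering the largest coordinate of $x$ shows that $\|Hx\|_\infty\ge\mathrm{dom}(H)\|x\|_\infty$. Thus $H$ is invertible, and the rows of $H^{-1}$ have $\ell_1$ norm at most $4\kappa K$. Let $\widehat B$ be the sample version of (2). Then
$$(\widehat B_J-B_J)D=\Gamma Z\,H^{-1},$$
and this matrix has $\ell_1$ norm at most $4\kappa K\|\Gamma Z\|_1$.

Nonzero nonnegative vectors satisfy $\big\|x/\|x\|_1-y/\|y\|_1\big\|_1\le2\|x-y\|_1/\|y\|_1$. Since $\mu(I_k)=a_k\bar w_k$ and $\|B_k\|_1=1/a_k$, we obtain
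$$a_k\|\widehat B_{Ik}-B_{Ik}\|_1\le2\kappa K\|\widehat\mu_{I_k}-\mu_{I_k}\|_1,\qquad\|\widehat A_k-A_k\|_1\le2a_k\|\widehat B_k-B_k\|_1.$$
Summing over $k$ proves the first inequality. The second follows from $\mathrm{Var}(\widehat\mu_j)\le\mu_j/(nN)$.

(b) Let $\rho_j=\max_kA_{jk}/a$. For one word $x$ of document $i$, the variable $(\Gamma e_x)_j$ is centered, with variance
$$\Pi_{ji}+\sum_kB_{jk}^2a_kW_{ki}\le(1+\rho_j)\Pi_{ji}.$$
Conditioning on the $h_i$ gives
$$\mathbb E(\Gamma Z)_{jl}^2\le\frac{1+\rho_j}{n^2N'}\sum_i\Pi_{ji}\,\mathbb Eh_{il}^2.$$
We sum the square roots over $j$ and $l$, using the Cauchy–Schwarz inequality and $\sum_{j\in J}(1+\rho_j)\le2\kappa|J|$. The symmetrization is $\mathbb E[Z\mid X_1,\dots,X_n]$, so Jensen's inequality gives the last statement. ∎

Put $s_0=\lceil512\kappa^2\log(100K)\rceil$, and choose $C_0$ such that $C_0\log K\ge8s_0$.

**Lemma 11.** *Let $Q$ and $Q'$ be $K$-tuples of probability vectors.*

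*(a) For every frequency vector $y$, $|h_k^Q(y)-h_k^{Q'}(y)|\le40\kappa^2p\max_l\|Q_l-Q'_l\|_1$.*

*(b) Suppose that Assumptions 2 and 3 hold and that $\max_k\|Q_k-A_k\|_1\le1/(32\kappa)$. If $y_i$ is the frequency vector of at least $s_0$ words of document $i$, then*
$$\frac1n\sum_iW_{ki}\,\mathbb P\{h_k^Q(y_i)<1\}\le0.02\,\bar w_k\quad\text{for all }k.$$

*Proof.* (a) Let $e=\max_l\|Q_l-Q_l'\|_1$. The truncated vector in $\Delta_{kl}$ changes by at most $2\kappa pe$ in each entry. Hence $\Delta_{kl}$ changes by at most $4\kappa pe+e$.

(b) We have $x[\kappa px]_{-1}^1\ge|x|-1/(4\kappa p)$ for all real $x$. Hence
$$\Delta_{kl}(Q_k)\ge\tfrac12\Big(\|Q_k-Q_l\|_1-\frac1{4\kappa}\Big)\ge\frac1{4\kappa}.$$
Suppose that $W_{ki}\ge1-1/(64\kappa)$. Then $\|\Pi_i-Q_k\|_1\le1/(16\kappa)$, and so $\Delta_{kl}(\Pi_i)\ge3/(16\kappa)$. By Hoeffding's inequality, $\Delta_{kl}(y_i)<1/(8\kappa)$ has probability at most $e^{-s_0/(512\kappa^2)}\le1/(100K)$. Thus $h_k^Q(y_i)=1$ with probability at least $0.99$.

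The remaining documents contribute at most
$$\frac{64\kappa}n\sum_iW_{ki}(1-W_{ki})=64\kappa\sum_{l\ne k}C_{kl}\le0.01\,\bar w_k.\qquad∎$$

Since at most one coordinate of $h^Q$ is nonzero, we also have
$$h^Q_k-\sum_{l\ne k}h^Q_l\ \ge\ 1-2\cdot1\{h^Q_k<1\}.\tag{5}$$

### D.3 Proof of Theorem 5

Let $t=4\log M$ and $\vartheta=K(1+p/N)^2t^2/n$. We have $\vartheta\le16/C_2$, which we take sufficiently small. We use Bernstein's inequality in the following form. If $S$ is a sum of independent variables in $[0,b]$ and $0<\eta\le1$, then, with probability at least $1-2M^{-4}$,
$$|S-\mathbb ES|\le\eta\,\mathbb ES+2bt/\eta.\tag{6}$$
We use $O(M^2)$ such events, so they hold together with probability $1-O(M^{-2})$.

*Step 1. Anchor words.* The variable $u_{ji}=X^1_{ji}/\mu_j$ has mean $\Pi_{ji}/\mu_j\le\kappa K$. It is a sum of independent terms bounded by $b=\kappa Kp/N_0$. By (6), $\max_{j,i}u_{ji}\lesssim K(1+p/N)t$.

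We apply (6) with $\eta=\sqrt\vartheta$ to $n^{-1}\sum_iu_{ji}X^2_{li}/\mu_l$, conditionally on the first blocks. We then apply it to the conditional mean $n^{-1}\sum_iu_{ji}\Pi_{li}/\mu_l$, whose expectation is $R_{jl}\le\kappa K$. In both cases each word contributes $O(K\vartheta/t)$, so the total error is $O(K\sqrt\vartheta)$. Likewise, $|\widehat\mu_j/\mu_j-1|\lesssim\sqrt\vartheta$.

Thus $\|\widehat R-R\|_\infty\lesssim K\sqrt\vartheta$, and Proposition 3 gives $\widehat{\mathcal I}=\mathcal I$. From now on we analyze steps 3 and 4 of the algorithm as run with the true $\mathcal I$.

*Step 2. The rough estimates.* The variable $\xi_{ik}=X_i^1(I_k)/a_k$ has mean $W_{ki}$. Its terms are bounded by $b'=p/N_0$, and $b't\lesssim\vartheta n/K$. By (6),
$$\max_i\xi_{ik}\lesssim(1+p/N)t,\qquad\sum_i\xi_{ik}\ge\frac{n\bar w_k}2,\qquad\sum_i\xi_{ik}(1-W_{ki})\le3c_0n\bar w_k.$$
Write $\widehat Q_k=\sum_i\omega_iX_i^2$, with weights $\omega_i=\xi_{ik}/\sum_{i'}\xi_{i'k}$. Then
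$$\Big\|\sum_i\omega_i\Pi_i-A_k\Big\|_1\le12c_0,\qquad V:=\frac1{N_0}\sum_i\omega_i^2\lesssim\frac{K(1+p/N)t}{nN}.$$
Given the first blocks, $\|\widehat Q_k-\sum_i\omega_i\Pi_i\|_1$ has mean at most $\sqrt{pV}$. By the bounded differences inequality, it exceeds its mean by $\sqrt{2tV}$ with probability at most $M^{-4}$. Both quantities are $O(\sqrt\vartheta)$. Hence $\max_k\|\widehat Q_k-A_k\|_1\le1/(32\kappa)$.

*Step 3. Diagonal dominance.* Let $z_{ik}=1\{h_{ik}<1\}$. Given the first two blocks, Lemma 11(b) and (6) yield
$$\sum_iW_{ki}z_{ik}\le0.04\,n\bar w_k+2t\le0.05\,n\bar w_k.$$
Let $\xi'_{ik}=X_i^4(I_k)/a_k$. Given the first three blocks, (6) yields
$$\sum_i\xi'_{ik}\ge n\bar w_k/2,\qquad\sum_i\xi'_{ik}z_{ik}\le n\bar w_k/8.$$
The entries $H(Z)_{kl}=n^{-1}\sum_i\xi'_{ik}h_{il}$ are nonnegative. By (5), $\mathrm{dom}(H(Z))\ge\min_k\bar w_k/4\ge1/(4\kappa K)$.

Lemma 10, with $\bar h\le1$ and $N'=N_0$, now gives the stated bound. The exceptional event contributes $O(KM^{-2})$, which is $O(K/(nN))$. ∎

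### D.4 Proof of Theorem 6

The lower bounds follow from Theorem 4 and Example 1. The upper bounds in (c) follow from (a) with $m=2$ and from Theorem 5. It remains to prove the upper bounds in (a) and (b).

Let $\mathcal E=\{\|\widehat\Theta^{(m)}-\Theta^{(m)}\|_1\le n^{-1/3}\}$. Each entry of $\widehat\Theta^{(m)}$ is an average of $n$ independent variables in $[0,1]$. For $C_1$ large, Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le2p^m\exp(-2n^{1/3}p^{-2m})\le1/n.$$
Thus $\mathcal E^c$ contributes $O(\varepsilon_n)$ to the risk.

On $\mathcal E$, the same $\ell_1$ bound holds for all lower orders, and in particular for $\widehat\mu$. Any error of size $O(p^6n^{-1/3})$ is smaller than any prescribed constant when $C_1$ is large. Hence Algorithm 1, applied to $\widehat\Theta^{(2)}_{jl}/(\widehat\mu_j\widehat\mu_l)$, returns $\mathcal I$ and $K$ on $\mathcal E$.

*Order two.* We use $\widehat A(\widehat\Theta^{(2)}G^T)$. By (2), it equals $\widehat A(Z)$ for $Z=\widehat\Theta^{(2)}G^TD^{-1}$. On $\mathcal E$,
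$$\|H(Z)-C\|_1\le p^2n^{-1/3},\qquad\mathrm{dom}(C)\ge(1-2c_0)/(\kappa K),$$
so Lemma 10(a) applies.

Let $U_i$ be the frequency vector of the first $\lfloor N/2\rfloor$ words of document $i$, and $Y_i$ that of the others. Then $Z$ is the symmetrization of $n^{-1}\sum_iY_ih_i^T$, with $h_i=D^{-1}GU_i$. Here $\bar h\le1+3/(Na)$. Lemma 10(b) gives a risk of order at most $\varepsilon_n\max\{1,(Na)^{-1/2}\}$.

*Order $s_0+1\le m$.* For $y\in[p]^{s_0}$, let $\bar y$ be its frequency vector. Define the matrix $Z(Q)$ by
$$Z(Q)_{jk}=\sum_y\widehat\Theta^{(s_0+1)}_{j,y}\,h_k^Q(\bar y).$$
Let $\widehat Q_k$ be the normalized $k$th column of $\widehat\Theta^{(2)}G^T$. We use $\widehat A(Z(\widehat Q))$. The sample can no longer be split, so we compare $\widehat Q$ with its population version $Q^*_k=ACe_k/\bar w_k$.

We have $\|Q_k^*-A_k\|_1\le2c_0$. On $\mathcal E$, we also have $\|\widehat Q_k-Q_k^*\|_1\lesssim p^2n^{-1/3}$. By Lemma 11(a),
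$$\max_y\|h^{\widehat Q}(\bar y)-h^{Q^*}(\bar y)\|_1\lesssim p^4n^{-1/3}.\tag{7}$$
By Lemma 11(b) and (5), $\mathrm{dom}(H(\mathbb EZ(Q^*)))\ge0.96/(\kappa K)$. On $\mathcal E$, the matrix $H(Z(\widehat Q))$ differs from $H(\mathbb EZ(Q^*))$ by $O(p^5n^{-1/3})$ in $\ell_1$ norm. Hence Lemma 10(a) applies to $Z(\widehat Q)$.

Since $\Gamma A=0$, we have $\sum_j\Gamma e_j\,\Theta^{(s_0+1)}_{j,y}=0$ for every $y$. Therefore
$$\Gamma Z(\widehat Q)-\Gamma Z(Q^*)=\sum_{j,y}\Gamma e_j\,\big(\widehat\Theta^{(s_0+1)}-\Theta^{(s_0+1)}\big)_{j,y}\,\big(h^{\widehat Q}(\bar y)-h^{Q^*}(\bar y)\big)^T.$$
By (7) and $\|\Gamma e_j\|_1\le p$, its $\ell_1$ norm on $\mathcal E$ is $O(p^5n^{-2/3})$, which is at most $(nN)^{-1/2}$.

Finally, $Z(Q^*)$ is a symmetrization as in Lemma 10(b), with $\bar h\le1$ and $N'=N-s_0\ge N/2$. The risk is therefore $O(\varepsilon_n)$. ∎

### D.5 Proof of Theorem 7

The lower bound follows from Theorem 4, since $\lambda_m\le(\kappa^2N)^{m-1}/K$.

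On $\mathcal N(A^0)$, the partition $\mathcal I$ is known, and Assumptions 1 and 2 hold with $4\kappa$ in place of $\kappa$. The order-two estimator of Section D.4 therefore has risk $O(\varepsilon_n\sqrt{1+1/(Na)})$. It suffices to find a second estimator with risk $O(\varepsilon_n\sqrt{1+K/N^{m-1}})$, where the constant may depend on $m$.

Let $\psi_1,\dots,\psi_K$ be the columns of $A_J^0(A_J^{0T}A_J^0)^{-1}$, extended by zero on $I$. Then $\|\psi_k\|_2\le\kappa\sqrt p$. On $\mathcal N(A^0)$,
$$\sum_jA_{jl}\psi_k(j)^2\le4\kappa^3,\qquad\big|\langle\psi_k,A_l\rangle-1\{k=l\}\big|\le2\kappa^{3/2}n^{-1/4}.\tag{8}$$
We use $\widehat A(Z)$, with
$$Z_{jk}=\sum_{j_2,\dots,j_m}\widehat\Theta^{(m)}_{jj_2\dots j_m}\,\psi_k(j_2)\cdots\psi_k(j_m).$$

We have $H(\mathbb EZ)_{kl}=\bar w_k\langle\psi_l,A_k\rangle^{m-1}$. On $\mathcal E$,
$$\|H(Z)-H(\mathbb EZ)\|_1\le p^2(\kappa\sqrt p)^{m-1}n^{-1/3}.$$
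By (8), Lemma 10(a) applies when $C_1$ is large.

Take $m$ disjoint blocks of $N'=\lfloor N/m\rfloor$ words from document $i$, with frequency vectors $U_i^1,\dots,U_i^{m-1}$ and $Y_i$. Then $Z$ is the symmetrization of $n^{-1}\sum_iY_ih_i^T$, with $h_{ik}=\prod_{s<m}\langle\psi_k,U_i^s\rangle$. If document $i$ has topic $l$, then (8) and $n\ge N^2$ give
$$\mathbb E\|h_i\|_2^2\le\sum_k\Big(\langle\psi_k,A_l\rangle^2+\frac{4\kappa^3}{N'}\Big)^{m-1}\lesssim1+\frac K{N^{m-1}}.$$
Lemma 10(b) completes the proof. ∎
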